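# Sharp Recovery Thresholds for Average Linkage in High-Dimensional Gaussian Mixtures, Before and After the Gram Matrix Transformation

Claude

*Autonomous unpublished manuscript*

## Abstract

Hierarchical clustering is a standard way to group $N$ objects measured on $P\gg N$ features. Rahman, Johnson and Subba Rao observed that clustering becomes easier when each object is represented by its *m-vector*, a row of the Gram matrix with the diagonal entry replaced. We determine the size of this gain. Our model has a fixed number of equally large Gaussian clusters, with equidistant means and a common well-conditioned covariance, and similarity is measured by correlation. In this model we find the exact recovery threshold of average linkage, including its constant. Above the threshold, a stopping rule without hyperparameters returns the clusters and their number. Below it, single, complete, average and Ward linkage all fail. The critical squared separation has order $\sqrt{P\log N}$ on the original features and $\sqrt P(\log N/N)^{1/4}$ on the m-vectors. We also give the sharp threshold after any fixed number of rounds of the transformation, with a pooled diagonal in all rounds but the last. Each round halves the gap to the information-theoretic exponent of $N$. Finally, we locate the threshold for a vanishing error rate up to a factor $\log\log N$.

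**Keywords:** Average linkage; exact recovery; Gram matrix; hierarchical clustering; high-dimensional features

## I. INTRODUCTION

Agglomerative clustering starts from single objects and repeatedly joins the two most similar groups. Average linkage [2] with correlation as the similarity is the usual choice for microarray data [3], where thousands of features are recorded on few samples. Its statistical behavior is hard to analyze, because every merge depends on the earlier ones and none is ever undone.

Rahman, Johnson and Subba Rao [1] proposed to cluster m-vectors in place of feature vectors, and they initialize their algorithm by agglomerative clustering of these vectors. They proved that the m-vectors concentrate as $P$ grows. That result does not compare the two representations, since the ordinary pairwise similarities concentrate at the same rate. A transformation adds no information, so any benefit must come from a weakness of the algorithm applied afterwards. To measure the benefit, one needs both necessary and sufficient conditions for that algorithm to succeed.

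Earlier work gives part of this picture. The limits for unrestricted procedures are known for spherical mixtures [4], [5], and spectral methods based on a Gram matrix with deleted diagonal attain them for two clusters [4], [6]. For agglomerative methods there are results in growing dimension [7], and sufficient separation conditions for single linkage [8] and Ward's method [9]. Rows of Gram or distance matrices are used as features in [10], [11], with consistency proved as $P\to\infty$. The related device of counting common neighbors in a graph goes back at least to [12], and repeated correlation of rows to [13]. We know of no sharp recovery threshold for average linkage in a mixture model, with or without such a transformation.

In this article we obtain these thresholds for balanced Gaussian mixtures with equidistant means, when $P/N\to\infty$. They are governed by a single number $\theta$, the gap between within-cluster and between-cluster similarity in units of the noise.

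- Average linkage recovers the clusters exactly above $\theta=(2-\sqrt2)\sqrt{\log N}$. Below this value, no reducible linkage does.
- Its error rate vanishes when $\theta\gg\log\log N/\sqrt{\log N}$. Every reducible linkage misplaces a positive fraction of the objects when $\theta=O(1/\sqrt{\log N})$.
- Up to a known constant, each round of the transformation squares $\sqrt N\theta$.

Section II defines the transformation, and Section III describes the similarities it produces. Section IV states the algorithm and the main theorems. Section V compares the resulting thresholds, and Section VI lists what remains open. Proofs are in the appendices.

### A. ABBREVIATIONS AND NOTATION

We write $L=\log N$ and $H=I-\mathbb 1\mathbb 1^T/N$. The Euclidean norm is $|\cdot|$. For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_\infty$ denote the operator norm, the Frobenius norm and the largest absolute entry. The standard normal upper tail is $\bar\Phi$. We write $i\simeq j$ when objects $i$ and $j$ belong to the same cluster. For disjoint sets $A,B$ of sizes $a,b$, we put
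$$Y(A,B)=\frac1{ab}\sum_{i\in A,\,j\in B}Y_{ij}.$$
"W.h.p." means with probability tending to one as $N\to\infty$. Constants $c,C$, and those implied by $O(\cdot)$ and $\lesssim$, do not depend on $N$, $P$ or the separation.

### B. FRAMEWORK

The objects form $K\ge2$ clusters $C_1,\dots,C_K$, where $K$ is fixed and unknown. The rows of the $N\times P$ matrix $X$ are independent, with $x_i\sim\mathcal N(\mu_c,\Sigma)$ for $i\in C_c$.

**Assumption 1:** Each cluster has $N/K$ objects, and $|\mu_c-\mu_{c'}|=\Delta$ for all $c\ne c'$.

**Assumption 2:** $P/N\to\infty$, and the eigenvalues of $\Sigma$ lie in a fixed compact subinterval of $(0,\infty)$.

The *error rate* of a partition is the fraction of objects that are misassigned under the best one-to-one matching of its blocks to the clusters. Objects in unmatched blocks count as errors.

## II. THE TRANSFORMATION AND ITS REPETITION

### A. THE M-VECTORS

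We center each feature, without rescaling it, and form $G=HXX^TH$.

**Definition 2.1:** The $i$th m-vector of a Gram matrix is its $i$th row, with the diagonal entry replaced by the mean of the other entries of that row.

These are the first $N$ coordinates of the m-vectors of [1]. We omit the appended coordinate $g_{ii}$, whose expectation is the same in all clusters under our assumptions.

### B. FURTHER ROUNDS

**Definition 2.2:** Put $G_0=G$ and
$$G_{j+1}=(G_j-d_jH)^2,\qquad d_j=\operatorname{tr}G_j/(N-1).$$
Let $R^{(0)}_{ij}=g_{ij}/\sqrt{g_{ii}g_{jj}}$. For $k\ge1$, let $R^{(k)}$ be the matrix of Pearson correlations between the m-vectors of $G_{k-1}$.

Thus $k=0$ uses the original features and $k=1$ uses their m-vectors. Since $G_j\mathbb 1=0$, the centered m-vectors of $G_j$ are the rows of
$$G_j-DH,\qquad D=\tfrac N{N-1}\operatorname{diag}(G_j).\tag{1}$$
The step from $G_j$ to $G_{j+1}$ is therefore the same transformation, with the entries of $D$ pooled to their mean $d_j$. Throughout, $k$ is fixed.

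## III. CONCENTRATION OF THE SIMILARITIES

Let $\xi$ have the semicircle law of variance one. Define polynomials and constants by
$$p_0(x)=x,\qquad \sigma_j^2=\mathbb E\,p_j(\xi)^2,\qquad p_{j+1}=p_j^2-\sigma_j^2 .$$
Then $\sigma_0=\sigma_1=1$ and $\sigma_2=\sqrt2$. Put
$$\lambda=\frac{\Delta^2}{2K}\sqrt{\frac N{\operatorname{tr}\Sigma^2}},\qquad \theta_k=\frac{K\lambda^{2^k}}{\sigma_k\sqrt N}.\tag{2}$$

Let $\mathcal W\subset\mathbb R^N$ consist of the vectors that sum to zero on every cluster. Let $U$ be a Haar orthogonal map of $\mathcal W$, extended by the identity on $\mathcal W^\perp$. The law of $G$ is invariant under conjugation by $U$. We may therefore write $G=UG_*U^T$, where $G_*$ has the law of $G$ and is independent of $U$.

**Lemma 1:** Suppose Assumptions 1 and 2 hold. Condition on $G_*$ in a suitable set of probability $1-o(1)$. There is an increasing affine function, depending only on $G_*$, which applied entrywise to $R^{(k)}$ gives a matrix $Y$ with the following properties w.h.p.

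(a) If $\theta_k\le L$, then for all $i\ne j$
$$|Y_{ij}-\theta\,\mathbb I_{i\simeq j}-Z^\circ_{ij}|\le\eta,\qquad |Y_{ij}-\theta\,\mathbb I_{i\simeq j}-Z_{ij}|\le\eta .\tag{3}$$
Here $\eta=N^{-c}$ with $0<c<1/4$, and $\theta=(1+o(1))\theta_k$. The noise matrices are $Z^\circ=UZ_*U^T$ and a matrix $Z$ distributed as a Haar $O(N)$ conjugate of $Z_*$. Both $\theta$ and the symmetric matrix $Z_*$ depend only on $G_*$, and
$$\operatorname{range}Z_*\subset\mathcal W,\qquad \operatorname{tr}Z_*=0,\qquad \operatorname{tr}Z_*^2=N^2,\qquad\|Z_*\|\le C\sqrt N .$$

(b) If $\theta_k>L$, then $Y_{ij}=\mathbb I_{i\simeq j}+o(1)$, uniformly over $i\ne j$.

The proof is in Appendix A. The noise entries are dependent, and our arguments rely on their rotation invariance.

## IV. THE CLUSTERING ALGORITHM AND ITS THRESHOLDS

**Algorithm 1** (average linkage after $k$ rounds)

1) Compute $R=R^{(k)}$ and the mean $\bar r$ of its off-diagonal entries.
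2) Start with $N$ singleton groups.
3) While two groups satisfy $R(A,B)>\bar r$, merge the pair with the largest $R(A,B)$. Break ties by a fixed ordering of pairs of sets.
4) Return the remaining groups and their number.

The algorithm does not use $K$, $\Delta$ or $\Sigma$. Its cost is $O(N^2P)$.

Our negative results cover a wider class. Consider an agglomerative method whose initial similarities are an increasing function of $R$, and which always merges the most similar pair. It is *reducible* if the similarity of a new group to any third group never exceeds the larger of the similarities of its two parts to that group [14]. Single, complete and average linkage are reducible. So is Ward's method for the squared distances $2(1-R_{ij})$. A *cut* is any partition whose blocks are nodes of the full dendrogram.

**Theorem 1 (exact recovery):** Suppose Assumptions 1 and 2 hold. Fix $k\ge0$ and $\varepsilon>0$.

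(a) If $\theta_k\ge(2-\sqrt2+\varepsilon)\sqrt{\log N}$, then w.h.p. Algorithm 1 returns exactly $C_1,\dots,C_K$.

(b) If $\theta_k\le(2-\sqrt2-\varepsilon)\sqrt{\log N}$, then w.h.p. no cut of any reducible linkage on $R^{(k)}$ is the true partition.

**Theorem 2 (vanishing error rate):** Suppose Assumptions 1 and 2 hold. Fix $k\ge0$.

(a) If $\theta_k\sqrt{\log N}/\log\log N\to\infty$, the error rate of Algorithm 1 tends to zero in probability.

(b) If $\theta_k\sqrt{\log N}\le\beta$ for a fixed $\beta$, then w.h.p. every cut of every reducible linkage on $R^{(k)}$ has error rate at least $e^{-\sqrt2\beta}/32$.

Theorem 2(a) allows $\theta_k\to0$. Average linkage can thus succeed even when a single similarity carries almost no information about whether two objects share a cluster.

## V. A COMPARISON OF THE THRESHOLDS

Table 1 solves (2) for the separation. Its last row is the known limit for all procedures when $K=2$, $\Sigma=I$ and $P\gg N\log N$ [4].

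**TABLE 1.** Critical values of $\Delta^2/\sqrt{\operatorname{tr}\Sigma^2}$. The middle column is sharp. The last column gives orders, up to a factor of at most $\log\log N$ in the first three rows.

| Input to average linkage | Exact recovery | Vanishing error rate |
|---|---|---|
| Original features | $2(2-\sqrt2)L^{1/2}$ | $L^{-1/2}$ |
| m-vectors | $2\sqrt{(2-\sqrt2)K}\,(L/N)^{1/4}$ | $(NL)^{-1/4}$ |
| $k$ rounds | $\frac{2K}{\sqrt N}\Big(\frac{(2-\sqrt2)\sigma_k\sqrt{NL}}K\Big)^{2^{-k}}$ | $N^{-1/2}(N/L)^{2^{-k-1}}$ |
| Best possible procedure | $4\sqrt2\,(L/N)^{1/2}$ | $N^{-1/2}$ |

On the original features, a larger sample lowers the required separation by at most a logarithmic factor. The m-vectors gain a factor $N^{1/4}$. After $k$ rounds the exponent of $N$ is $-\frac12+2^{-k-1}$.

In very high dimension, the gain depends on replacing the diagonal.

**Corollary 1:** Suppose Assumptions 1 and 2 hold and $P\ge N^{2+\varepsilon}$ for a fixed $\varepsilon>0$. For the Pearson correlations between the unmodified rows of $G$, Theorems 1(b) and 2(b) hold with $\theta_0$, just as for the original features.

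## VI. CONCLUSION

In a balanced Gaussian mixture with equidistant means, the m-vectors improve average linkage by a polynomial factor in the sample size, and further rounds bring it arbitrarily close to the optimal exponent. No reducible linkage has a lower exact recovery threshold on the same similarities.

We have not closed the factor $\log\log N$ in Theorem 2. For the other reducible linkages we proved only the negative statements. Unequal clusters, Euclidean distance between unnormalized vectors, and the EM and BIC stages of [1] are not covered.

## APPENDIX A: PROOF OF LEMMA 1

We use concentration of Haar measure [15, Ch. 5]. A 1-Lipschitz function on $SO(n)$ with the Frobenius metric, or on a product of a fixed number of unit spheres in $\mathbb R^n$, deviates from its mean or median by more than $t$ with probability at most $2e^{-cnt^2}$.

Let $\Pi_0$ be the projection onto $\mathcal W$, and put $\Pi_1=H-\Pi_0$. Then $(\Pi_1)_{ij}=(K\mathbb I_{i\simeq j}-1)/N$. For a fixed symmetric $B$, the following hold w.h.p.

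- **(F1)** If $B$ has bounded rank, then $\|UBU^T\|_\infty\lesssim\|B\|L/N$. Indeed, for a fixed unit vector $v$, the entries of $Uv$ are $O(\sqrt{L/N})$.
- **(F2)** $\|UBU^T-(\operatorname{tr}B/N)I\|_\infty\lesssim\|B\|\sqrt{L/N}$. Apply (F1) to $B-\Pi_0B\Pi_0$, and concentration to each entry of the rest.

**Step 1: the spectrum.** Consider
$$A=\frac{G-(\operatorname{tr}\Sigma)H}{\sqrt{N\operatorname{tr}\Sigma^2}}=\begin{pmatrix}\alpha&h^T\\h&W\end{pmatrix}\quad\text{on }\operatorname{range}\Pi_1\oplus\mathcal W .$$
Here $W=(\Gamma\Sigma\Gamma^T-(\operatorname{tr}\Sigma)I)/\sqrt{N\operatorname{tr}\Sigma^2}$, with $\Gamma$ a standard Gaussian $(N-K)\times P$ matrix. Bernstein's inequality and a net give $\|W\|\le C$ w.h.p. Since $P/N\to\infty$, the spectral distribution of $W$ tends to the semicircle law [16], [17], applied along subsequences on which $\operatorname{tr}\Sigma^2/P$ converges.

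The entries of $\alpha-\lambda I$ have mean zero and variance $O(\Delta^2/P+1/N)=O((1+\lambda)/N)$. The $K-1$ data rows in the range of $\Pi_1$ have squared norm $O(N\Delta^2+P)$ w.h.p., and $h$ is Gaussian given these rows. Hence w.h.p.
$$\|\alpha-\lambda I\|+\|h\|\lesssim\sqrt{1+\lambda}.$$
Completing the square in the quadratic form shows $A\succeq-CI$. By interlacing, all but the top $K-1$ eigenvalues of $A$ are $O(1)$. By the Weyl and Davis–Kahan inequalities, the top ones equal $\lambda+O(\sqrt{1+\lambda})$, and their spectral projection is within $O((1+\lambda)^{-1/2})$ of $\Pi_1$.

Define $T_0=A-a_0H$ and $T_{j+1}=T_j^2-a_{j+1}H$, with the scalars $a_j$ chosen to make each trace zero. Then $G_j-d_jH$ is a positive multiple of $T_j$. The matrix $R^{(k)}$ is obtained by normalizing the diagonal of
$$Q=T_k+bH+E .\tag{4}$$
For $k=0$ we have $E=0$ and $b=d_0/\sqrt{N\operatorname{tr}\Sigma^2}\gtrsim\sqrt{P/N}$. For $k\ge1$, equation (1) shows that the centered m-vectors are proportional to the rows of $T_{k-1}-\Xi H$, where $\Xi=\frac N{N-1}\operatorname{diag}T_{k-1}$. So $b=a_k$ and
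$$E=-\Xi T_{k-1}-T_{k-1}\Xi+\Xi H\Xi,\qquad\|E\|_\infty\lesssim\|T_{k-1}\|_\infty^2 .$$

**Step 2: the case $\theta_k\le L$.** Now $(1+\lambda)^{2^k}\lesssim L\sqrt N$, so the top eigenvalues contribute $o(1)$ to $a_0,\dots,a_k$. Thus $T_k$ is a monic polynomial in $A$ whose coefficients tend to those of $p_k$, and $b\ge c$. Separating the top eigenvectors gives
$$T_k=\lambda^{2^k}\Pi_1+T'+T'' .$$
Here $T'$ has bounded rank and norm $O((1+\lambda)^{2^k-1/2})$. Also $\|T''\|\le C$, and the spectral distribution of $T''$ tends to the law of $p_k(\xi)$.

By (F1), $\sqrt N\|T'\|_\infty\le N^{-c}$. By (F1) and (F2), $\|T_k\|_\infty\lesssim L/\sqrt N$. Likewise $\|T_{k-1}\|_\infty\lesssim\sqrt{L/N}$ when $k\ge1$, so $\|E\|_\infty\lesssim L/N$. Hence $Q_{ii}=b(1-1/N)+O(L/\sqrt N)$, and for $i\ne j$
$$b(1-1/N)R^{(k)}_{ij}+b/N=(T_k)_{ij}+O(L^2/N).\tag{5}$$

Put $Z^\circ=\sqrt N(\Pi_0T''\Pi_0-a\Pi_0)/\hat\sigma$, with $a$ and $\hat\sigma$ chosen to give the two stated traces. Then $a=O(1)$ and $\hat\sigma\to\sigma_k$. By (F1), the off-diagonal entries of $Z^\circ$ and $\sqrt NT''/\hat\sigma$ differ by $O(L/\sqrt N)$. Add $\lambda^{2^k}/N$ to (5) and multiply by $\sqrt N/\hat\sigma$. This proves the first inequality in (3), with $\theta=\theta_k\sigma_k/\hat\sigma$.

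For the second inequality, draw a uniform $K$-dimensional subspace $\mathcal V$ of $\mathbb R^N$, independently of everything else. Choose an orthogonal $O$, depending only on $\mathcal V$, that maps $\mathcal W^\perp$ onto $\mathcal V$ and is the identity on $(\mathcal W^\perp+\mathcal V)^\perp$. Then $Z=OZ^\circ O^T$ is a Haar conjugate of $Z_*$.

Write $O-I=F\Theta F^T$ with $\|\Theta\|\le2$. The columns of $F$ are the normalized cluster indicators and a uniform $K$-frame in $\mathcal W$. W.h.p. $\|F\|_\infty\lesssim\sqrt{L/N}$ and $\|Z^\circ F\|_\infty\lesssim\sqrt L$. Expanding $OZ^\circ O^T$ gives $\|Z-Z^\circ\|_\infty\lesssim L/\sqrt N$.

**Step 3: the case $\theta_k>L$.** Now $\lambda\ge N^c$. By induction on $j\le k$, there are $\gamma_j>0$, with $\gamma_{j+1}\asymp\gamma_j^2$, such that the top eigenvalues of $T_j/\gamma_j$ are $1+O(\lambda^{-1/2})$ and the others are $O(\lambda^{-2^j}+1/N)$. Facts (F1) and (F2), together with $\operatorname{tr}T_k=0$, give
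$$(T_k)_{ij}=\gamma_k(\Pi_1)_{ij}+o(\gamma_k/N)\quad(i\ne j),\qquad |(T_k)_{ii}|+\|E\|_\infty=o(\gamma_k/N).$$
The matrix $T_k+bH$ is positive semidefinite with trace $b(N-1)$, so $b\gtrsim\gamma_k/N$. Hence (5) holds with error $o(\gamma_k/N)$. This proves (b). ∎

## APPENDIX B: THREE LEMMAS ON THE NOISE

The conjugate $Z$ is an $O(\sqrt N)$-Lipschitz function of the rotation. So for every 1-Lipschitz function $f$, with $m$ its mean or median,
$$\Pr(|f(Z)-m|\ge r)\le2e^{-cr^2}.\tag{6}$$
Also $\mathbb EZ=0$ and $\mathbb EZ^2=NI$. In particular, $\|Z\|_\infty\lesssim\sqrt L$ w.h.p.

The next lemma is in the spirit of Gaussian approximations to Haar matrices [18].

**Lemma 2:** Let $\nu=N^{1/20}$, and fix at most $\nu$ rows of $Z$. Their off-diagonal entries, indexed by unordered pairs, can be coupled with independent standard normals so that all differences are at most $N^{-1/4}$, except with probability $e^{-\nu}$.

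*Proof:* By symmetry we may work with the first columns. By concentration, except with probability $CN^2e^{-c\nu^2}$,
$$\|Z\|_\infty\le\nu,\qquad\|Z^2-NI\|_\infty\le\nu\sqrt N.\tag{7}$$
For $j\le\nu$ put $y=(Z_{ij})_{i>j}$. Let $\mathcal V_j$ be spanned by the vectors $(Z_{il})_{i>j}$ with $l<j$, and let $y'$ be the component of $y$ orthogonal to $\mathcal V_j$.

Given the earlier columns, the direction of $y'$ is uniform in $\mathcal V_j^\perp$, since rotations of that space preserve those columns and the law of $Z$. Multiply this direction by an independent chi variable with $\dim\mathcal V_j^\perp$ degrees of freedom, and add an independent standard Gaussian vector in $\mathcal V_j$. The result $w_j$ is standard Gaussian and independent of $w_1,\dots,w_{j-1}$.

Under (7), the Gram matrix of $y$ and the spanning vectors is $NI+O(\nu\sqrt N)$ entrywise. It follows that $\|y-y'\|_\infty\lesssim\nu^3/\sqrt N$, that $|y'|=\sqrt N+O(\nu)$, and that unit vectors in $\mathcal V_j$ have entries $O(\nu^{3/2}/\sqrt N)$. Except with probability $Ce^{-c\nu^2}$, the chi variable is $\sqrt N+O(\nu)$ and the added vector has norm at most $\nu$. Therefore $\|y-w_j\|_\infty\lesssim\nu^3/\sqrt N=o(N^{-1/4})$. ∎

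Shifting a threshold of size $O(\sqrt L)$ by $N^{-c}$ changes $\bar\Phi$ by a factor $1+o(1)$. We use this whenever we apply Lemma 2 to tail probabilities.

**Lemma 3:** W.h.p., for all $a\le L^4$ and $n\ge L^{10}$, every family of $n$ disjoint sets of size $a$ contains two sets with
$$aZ(A,A')>x(n):=\sqrt{2\log(n/L^{10})}.$$

*Proof:* Fix a family. By invariance, the numbers $aZ(A,A')$ have the joint law of the off-diagonal entries of an $n\times n$ principal submatrix of $Z$. Count those that exceed $x(n)+L^{-1/2}$. By Lemma 2, this count has mean at least $cnL^{9.5}$, and its variance is negligible compared with its squared mean. So it is at least $nL^9$ with probability greater than $1/2$.

The function $f=\big(\sum(aZ(A,A')-x(n))_+^2\big)^{1/2}$ is 1-Lipschitz, and its median is thus at least $\sqrt{nL^8}$. By (6), $\Pr(f=0)\le2e^{-cnL^8}$. There are at most $N^{an}\le e^{nL^5}$ families, so a union bound finishes the proof. ∎

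The last lemma says that two vectors selected independently cannot create large inner products. It is related to the correlation inequality of [19].

**Lemma 4:** Let $B$ be $n\times n$, with $n\asymp N$, $\|B\|\lesssim\sqrt n$ and $\|B\|_F^2=(1+o(1))n^2$. Let $\rho_1,\rho_2$ be measures on the unit sphere, with total masses at most $n_1,n_2\ge1$ and densities at most $N^C$ relative to the uniform law $\omega$. Then, uniformly over $0\le y\le C\sqrt L$,
$$(\rho_1\otimes\rho_2)\{(w,w'):w^TBw'\ge y\}\le n_1n_2\,e^{-y^2/2}N^{o(1)} .$$

*Proof:* Put $f(w')=\int e^{yw^TBw'}d\rho_1(w)$, and fix an integer $q$. The uniform law satisfies $\int e^{v^Tw'}d\omega\le e^{|v|^2/2n}$. Therefore
$$\int f^qd\omega\le\int\exp\Big(\frac{y^2|B^T(w_1+\dots+w_q)|^2}{2n}\Big)d\rho_1^{\otimes q}.$$
The ratio $|B^T(w_1+\dots+w_q)|^2/n$ is always $O(q^2)$. By concentration, it is $q+o(1)$ outside a set of $\omega^{\otimes q}$-measure $e^{-c\sqrt N}$. The density bound makes the contribution of that set negligible, so $\int f^qd\omega\le n_1^qe^{qy^2/2}N^{o(1)}$. Hölder's inequality gives
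$$\int f\,d\rho_2\le n_2\Big(N^C\int f^qd\omega\Big)^{1/q}\le n_1n_2\,e^{y^2/2}N^{C/q+o(1)} .$$
Apply Markov's inequality, and take $q$ arbitrarily large. ∎

## APPENDIX C: PROOFS OF THEOREMS 1(b), 2(b) AND COROLLARY 1

Choose $t$ with $\bar\Phi(t)=1/N$, so that $t\sim\sqrt{2L}$. For $i\not\simeq j$, let $\mathcal F_{ij}$ be the event
$$Z_{ij}>t+\theta+2\eta,\qquad Z_{il},Z_{jl}<t\quad\text{for all }l\ne i,j.$$
On this event, (3) gives $Y_{ij}>Y_{il},Y_{jl}$ for all other $l$. By reducibility, $i$ and $j$ remain more similar to each other than to any other group for as long as both are singletons. So they merge with each other.

By Lemma 2, $\Pr(\mathcal F_{ij})=(1+o(1))e^{-2}\bar\Phi(t+\theta)$. For disjoint pairs, the joint probability is $1+o(1)$ times the product. For overlapping pairs, the events are incompatible. By Chebyshev's inequality, the number $M$ of these events satisfies, w.h.p.,
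$$M\ge(1-o(1))\frac{N^2}{4e^2}\,\bar\Phi(t+\theta),$$
provided that the right side tends to infinity.

In any cut, each such pair either lies in one block or forms two singleton blocks. Hence $M\ge1$ rules out exact recovery, and every cut has at least $M-K$ errors.

Under the hypothesis of Theorem 1(b), $t+\theta\le(2-\varepsilon+o(1))\sqrt L$, so $M\to\infty$. Under that of Theorem 2(b), $\bar\Phi(t+\theta)\ge(1-o(1))e^{-\sqrt2\beta}/N$, and $4e^2<32$. This proves both statements.

For Corollary 1, the rows of $G$ have mean zero, and their Gram matrix $G^2$ is proportional to $T_0+(b/2)H+T_0^2/(2b)$. This has the form (4) with $k=0$. When $\theta_0\le L$, the last term has entries at most
$$N\|T_0\|_\infty^2/(2b)\lesssim L^2N^{-1/2-\varepsilon/2}.$$
So Lemma 1(a) holds with a smaller $c$, and the proof above applies. ∎

## APPENDIX D: PROOF OF THEOREM 1(a)

Algorithm 1 is unchanged when $R^{(k)}$ is replaced by $Y$. If $\theta_k>L$, Lemma 1(b) gives exact recovery at once. Here and in Appendix E we therefore assume $\theta_k\le L$. Since $Z^\circ\mathbb 1=0$ and $\operatorname{tr}Z^\circ=0$, the stopping level is $\theta/K+O(\eta)$.

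In average linkage, the merge similarities are nonincreasing. For a node $A$ other than the root, let $t_A$ be the similarity at which it joins its sibling. Any two disjoint nodes satisfy
$$Y(A,A')\le\max(t_A,t_{A'}).\tag{8}$$
To see this, look just before the first of them joins its sibling. Both are then unions of current groups, and no two current groups have similarity above that of this merge.

**Step 1: separate dendrograms.** Run average linkage to completion inside each true cluster. In this appendix, nodes belong to these $K$ dendrograms. Since $Z^\circ$ annihilates the cluster indicators, every nonempty proper subset $A$ of $C_c$ has
$$|Z^\circ(A,C_c\setminus A)|\le\|Z^\circ\|K/N\le\eta .$$
Hence
$$t_A\ge Y(A,C_c\setminus A)\ge\theta-2\eta .\tag{9}$$
So every merge in these dendrograms lies above the stopping level. On the other hand, $Y(C_c,C_{c'})\le\eta$ lies below it.

Algorithm 1 follows the $K$ separate runs until it first merges across clusters. It can therefore fail only if there are nodes $A,B$ from different clusters, not both roots, with
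$$Z^\circ(A,B)\ge\max(t_A,t_B)-\eta,\tag{10}$$
where roots are omitted from the maximum. We show that w.h.p. no such pair exists.

**Step 2: conditional independence.** Write $U=(O_1\oplus\dots\oplus O_K)U'$. Here $U'$ has the law of $U$, each $O_c$ is a Haar rotation of the vectors that sum to zero on $C_c$, and all factors are independent. Condition on $U'$.

The $C_c\times C_c$ block of $R^{(k)}$ depends only on $O_c$. For $k=0$ this is clear. For $k\ge1$, equation (1) gives the Gram matrix
$$G_{k-1}^2-DG_{k-1}-G_{k-1}D+DHD,$$
whose block is determined by the same blocks of $G_{k-1}$ and $G_{k-1}^2$. Thus the $K$ dendrograms are conditionally independent.

A cross block of $Z^\circ$ equals $O_cB_{cc'}O_{c'}^T$, where $B_{cc'}$ is fixed and acts between spaces of dimension $N/K-1$. It satisfies the hypotheses of Lemma 4 w.h.p. Indeed, its entries have second moment $1+o(1)$ under $U'$, and its Frobenius norm concentrates.

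**Step 3: a large node.** Given $O_{c'}$, fix a node $B\subset C_{c'}$ of size $b$ and an object $i\in C_c$. Then $Z^\circ(\{i\},B)$ is centered and sub-Gaussian in $O_c$, with variance proxy $O(1/b)$. There are $O(N^2)$ choices, so w.h.p. all these averages are at most $C\sqrt{L/b}$. Averaging over $i\in A$ and using (9) excludes (10) whenever $\max(a,b)>b_0$, for a large constant $b_0$.

**Step 4: two small nodes.** Let $a\le b\le b_0$, and put $\theta_*=(2-\sqrt2+\varepsilon/2)\sqrt L$. For a pair satisfying (10), let $u$ be the least nonnegative integer with $\max(t_A,t_B)\le\theta+u$. Then $u\lesssim\sqrt L$ and
$$\sqrt{ab}\,Z^\circ(A,B)\ge y:=\sqrt{ab}\,(\theta_*+u-2).\tag{11}$$

By (8) and Lemma 3, w.h.p. each cluster has at most
$$n_a=\min\{N,\;L^{10}e^{a^2(u+1)^2/2}\}$$
nodes of size $a$ with $t_A\le\theta+u$. Let $\mathcal A_c$ be this family, replaced by the empty family if the bound fails. It depends only on $O_c$.

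Let $w_A$ be the unit vector obtained by centering $\mathbb 1_A$ on $C_c$, normalizing, and applying $O_c^T$. For fixed $A$ it is uniform on the sphere. So the expected counting measure of $\{w_A:A\in\mathcal A_c\}$ has mass at most $n_a$ and density at most $N^a$. The same holds in $C_{c'}$ with size $b$. Inequality (11) implies $w_A^TB_{cc'}w_B\ge y$. By independence and Lemma 4, the expected number of pairs from these families that satisfy (11) is at most
$$n_an_b\,e^{-y^2/2}N^{o(1)}.\tag{12}$$

Put $v=\min(\sqrt{2L},au)$ and $v'=\min(\sqrt{2L},bu)$, so that $\log(n_an_b)\le(v^2+v'^2)/2+o(L)$. We claim that
$$\sqrt{v^2+v'^2}-\sqrt{ab}\,u\le\sqrt{ab}\,(2-\sqrt2)\sqrt L.\tag{13}$$
This is trivial for $u=0$. Otherwise $\sqrt{ab}\,u\ge\sqrt{vv'}$, so the left side is at most $\sqrt{2L}\,g(r)$, where
$$r=v/v'\in[1/b,1],\qquad g(r)=\sqrt{1+r^2}-\sqrt r .$$
The function $g$ is convex. There are three cases.

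- If $b=1$, then $\sqrt2\,g(1)=2-\sqrt2$.
- If $2\le b\le5$, then $g(r)\le\max(g(1/5),g(1))<0.58<2-\sqrt2$, and $\sqrt{ab}\ge\sqrt2$.
- If $b\ge6$, then $g(r)\le1$, and $\sqrt2<\sqrt6\,(2-\sqrt2)$.

This proves (13). Consequently $y\ge\sqrt{v^2+v'^2}+(\varepsilon/2-o(1))\sqrt L$, and (12) is at most $N^{-\varepsilon^2/8+o(1)}$. There are only $O(\sqrt L)$ choices of $a,b,u,c,c'$, so w.h.p. (10) never occurs. ∎

## APPENDIX E: PROOF OF THEOREM 2(a)

We now use the full average-linkage dendrogram on all $N$ objects. For a set $A$, let $f_A\in\mathbb R^K$ list the proportions of its members in each cluster. By (3),
$$|Y(A,B)-\theta f_A^Tf_B-Z(A,B)|\le\eta.\tag{14}$$
Define the *minority count* of $A$ as $a(1-\max_cf_{A,c})$. It is at most $a(1-|f_A|^2)$. A merge raises the total minority count by an amount between $0$ and $\min(a,b)$.

Put $s_0=\lfloor L^4\rfloor$. Call a merge *small* if both groups have fewer than $s_0$ objects, and *large* otherwise. The small merges form disjoint maximal subtrees, each with fewer than $2s_0$ leaves.

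**Step 1: most small nodes merge early.** Let $n=\lceil N/L^{4K+5}\rceil$ and $x=x(n)$, so that
$$x^2/2\ge L-(4K+15)\log L .$$
Call a node of size $a<s_0$ *late* if $t_A<\theta|f_A|^2+x/a-\eta$.

Two late nodes with the same count vector $af_A$ are disjoint, and by (8) and (14) they satisfy $aZ(A,A')<x$. Lemma 3 therefore allows fewer than $n$ late nodes for each count vector. There are at most $s_0^K$ count vectors. So the maximal subtrees that contain a late node cover $O(ns_0^{K+1})=O(N/L)$ objects.

**Step 2: small merges create few errors.** Consider a small merge of $A$ and $B$, neither of them late. Average the lower bounds on $t_A=t_B$ and use (14):
$$Z(A,B)\ge\frac\theta2|f_A-f_B|^2+\frac x2\Big(\frac1a+\frac1b\Big)-2\eta .$$
Since $a+b\ge2\sqrt{ab}$, the standardized noise $\zeta=\sqrt{ab}\,Z(A,B)$ satisfies
$$\zeta\ge x+\theta\frac{ab}{a+b}|f_A-f_B|^2-2s_0\eta .$$
The middle terms telescope, because
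$$\frac{ab}{a+b}|f_A-f_B|^2=a|f_A|^2+b|f_B|^2-(a+b)|f_{A\cup B}|^2 .$$
For a maximal subtree with leaf set $V$ of size $s$ and no late node, we obtain
$$\sum\zeta\ge(s-1)(x-2s_0\eta)+\theta s(1-|f_V|^2).$$

Put $\kappa=(8K+40)\log L/(x\theta)$, which tends to zero by hypothesis. If $1-|f_V|^2\ge\kappa$, then
$$\sum\zeta\ge(s-1)(x+3\theta\kappa/4).\tag{15}$$

There are at most $(4N)^s$ binary trees whose leaves are $s$ distinct objects. In any fixed one, the $s-1$ variables $\zeta$ use disjoint entries of $Z$. By Lemma 2, its probability of satisfying (15) is at most
$$e^{-(s-1)(x+\theta\kappa/2)^2/2}+e^{-\nu}\le(NL^5)^{-(s-1)}+e^{-\nu}.$$
Sum over $2\le s<2s_0$. The expected total number of leaves in all trees satisfying (15) is $O(N/L^5)$. Together with Step 1, this shows that w.h.p. all small merges together add at most $\kappa N+O(N/L)=o(N)$ to the minority count.

**Step 3: large merges create few errors.** For a fixed binary tree on the $N$ objects and a fixed set $\mathcal M$ of its large merges, consider
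$$\Lambda=\sum_{\mathcal M}\min(a,b)\,Z(A,B).$$
Each object lies on the smaller side of at most $\log_2N$ merges. So the coefficients of $\Lambda$ have squared norm
$$\sum_{\mathcal M}\frac{\min(a,b)}{\max(a,b)}\le\frac{N\log_2N}{s_0}\lesssim\frac N{L^3}.$$
There are at most $(8N)^N$ choices of the tree and of $\mathcal M$. By (6), w.h.p. $\Lambda\lesssim N/L$ for all of them.

Run the algorithm until no similarity is at least $3\theta/4$. This value is above the stopping level. If $f_A^Tf_B>1/2$, the two groups have the same majority cluster, and merging them adds nothing to the minority count. So every merge in this period that does add to it has $Z(A,B)\ge\theta/5$, by (14). Take $\mathcal M$ to be the large merges of this kind. They add at most
$$\sum_{\mathcal M}\min(a,b)\lesssim\frac N{L\theta}=o(N).$$

**Step 4: the last merges.** At the end of this period, the total minority count is $o(N)$ and all similarities are below $3\theta/4$. For each $c$, the groups with $f_{A,c}\ge0.9$ contain all but $o(N)$ members of $C_c$.

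Suppose these groups could be divided into two families whose unions $V,V'$ both have at least $N^{3/4}$ objects. Then
$$Y(V,V')\ge0.81\,\theta-\|Z\|N^{-3/4}-\eta>3\theta/4,$$
which is impossible for an average of current similarities. Hence one group differs from $C_c$ in only $o(N)$ objects.

These $K$ groups leave out $o(N)$ objects. However those objects are later absorbed, the $K$ groups have pairwise similarities $o(\theta)$, by (14). This is below the stopping level $\theta/K+O(\eta)$, so no two of them are merged. The returned partition therefore has error rate $o(1)$. ∎
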